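# Time-Bounded Resilience for Every Disruption Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planning scenario is $(n,a,b)$-resilient, in the sense of Ban Kirigin, Comer, Kanovich, Scedrov and Talcott, if it can reach its goal by time $a+b$ despite $n$ disruptions during the first $a$ time units. This property is monotone in $n$ and in the recovery time $b$, but not in the *window* $a$. We ask whether a scenario is resilient for every window, and whether it is resilient for some window. We answer both questions for progressing planning scenarios with facts of bounded size, for fixed $n$ and $b$. When $b\ge1$, the first problem is coNEXP-complete for one disruption and EXPSPACE-complete for two or more. The second is then PSPACE-complete for one disruption and EXPSPACE-complete for two or more. These lower bounds hold for fixed rule sets with a single update rule and no critical configurations. The first window at which resilience fails can be doubly exponential in the size of the scenario.

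## 1 Introduction

A resilient system completes its mission in spite of disruptions, replanning when it has to. Alturki et al. [1] formalized this property using timed multiset rewriting (MSR). Motivated by bounded model checking, Ban Kirigin et al. [2] introduced a time-bounded version. An adversary may apply $n$ updates during a window of $a$ time units, and the system must reach a goal at most $b$ time units after the window closes. They proved that, for fixed parameters and $\eta$-simple progressing planning scenarios (PPSs) with facts of bounded size, the verification problem is $\Sigma^{\mathsf P}_{2n+1}$-complete.

The numbers $n$ and $b$ describe what a designer promises: how many disruptions are tolerated, and how quickly the system recovers. The window $a$ describes the environment, and it may change from one mission to the next. As observed in [2], resilience survives a decrease in $n$ and an increase in $b$. There is no such principle for $a$, since a longer window both postpones the deadline and gives the adversary more opportunities. We therefore ask:

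> *Can one verify that a given recovery time suffices however long the disruptions last, and how many windows must be examined to be sure?*

To our knowledge, this question has not been considered before.

**Main Contributions.** All results concern PPSs with facts of bounded size.

1. We show that the set of windows for which a scenario is resilient is ultimately periodic (Proposition 2).

2. We determine the complexity of resilience for *every* window and for *some* window, for all fixed $n$ and $b$ (Corollary 1). The problems are complete for the following classes.

   | Parameters | Every window | Some window |
   |---|---|---|
   | $n=0$ or $b=0$ | $\Sigma^{\mathsf P}_{2n+1}$ (for $\eta$-simple PPSs, via [2]) | PSPACE |
   | $n=1$, $b\ge1$ | coNEXP | PSPACE |
   | $n\ge2$, $b\ge1$ | EXPSPACE | EXPSPACE |

   For a fixed window, each disruption adds two levels of the polynomial hierarchy. Here the complexity reaches EXPSPACE at the second disruption and stays there, even if $n$ is part of the input in binary.

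3. For fixed $n,b\ge1$, we show that a bounded model checker must in general examine windows up to a doubly exponential length, and that this suffices (Corollary 2). For fixed $n\ge2$, the least recovery time that works for all windows is EXPSPACE-hard to approximate, although its existence is decidable in PSPACE (Corollary 3).

**Expository Example.** A traveler must reach an island. A ferry leaves every 24 hours, starting at time $0$, and lands one hour later. A single disruption can close the harbor at the moment of landing, which ruins the trip. The traveler must therefore land after the window has closed, but no later than the deadline. With a recovery time of 12 hours, this is possible for windows of 13 to 24 hours, impossible for 25 to 36, possible again for 37 to 48, and so on.

Thus the *threat* of one disruption tests the deadline against a timetable. With two disruptions, the adversary can spend the first on diverting the traveler to a port with another timetable, and keep the second as a threat. A traveler who passes many such diversions must satisfy many congruences at once. Our lower bounds turn these congruences into a computation.

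**Outline.** Section 2 recalls the MSR framework, and Section 3 defines the two problems. Section 4 proves the upper bounds and then the lower bounds. Section 5 draws consequences for bounded verification, and Section 6 discusses related work and open questions.

## 2 Multiset Rewriting Systems

We use the framework of [2,10,11].

**Configurations and Rules.** A *fact* is a ground atomic formula over a finite typed alphabet, extended by an infinite supply of *ground constants* which do not occur in rules or specifications. A *configuration* is a finite multiset of timestamped facts $F@t$, with $t\in\mathbb N$. It contains exactly one fact $\mathsf{Time}@t$, which gives the *global time*. The rule $\mathsf{Tick}$ is $\mathsf{Time}@T\to\mathsf{Time}@(T+1)$. Every other rule is *instantaneous* and has the form
$$\mathsf{Time}@T,\ \mathcal W,\ F_1@T_1,\dots,F_l@T_l\mid\mathcal C\ \longrightarrow\ \mathsf{Time}@T,\ \mathcal W,\ Q_1@(T+D_1),\dots,Q_{l'}@(T+D_{l'}).$$
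Here $D_j\in\mathbb N$, and the guard $\mathcal C$ compares differences of time variables with integers. An application keeps the facts matching $\mathcal W$, consumes those matching the $F_i$, and creates the $Q_j$. Variables that occur only on the right receive fresh ground constants.

The rule is *progressing* if $l=l'$, the guard requires $T_i\le T$ for every consumed fact, and some $D_j$ is positive. We leave the constraints $T_i\le T$ implicit.

A *specification* is a finite set of patterns, each a multiset of timestamped atomic formulas with time constraints. A configuration meets the specification if it contains an instance of a pattern that satisfies the constraints.

**Definition 1 (PPS, [1,2]).** A *progressing planning scenario* is a tuple $A=(\mathcal R,\mathcal{GS},\mathcal{CS},\mathcal E,\mathcal S_0)$. The *system rules* $\mathcal R$ consist of $\mathsf{Tick}$ and progressing rules, and the *update rules* $\mathcal E$ are progressing. The specifications $\mathcal{GS}$ and $\mathcal{CS}$ define the *goal* and *critical* configurations, and $\mathcal S_0$ is the initial configuration. A *trace* is a finite sequence of configurations linked by rule applications. It is *compliant* if it contains no critical configuration. The scenario is *$\eta$-simple* if each pattern of $\mathcal{CS}$ has fewer than $\eta$ variables.

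In [1,2], some predicates are designated as goal or critical predicates. Patterns must mention them, and rules may change them only in limited ways. Our upper bounds do not use these restrictions. Our constructions respect them by including a goal fact $\underline{\mathsf{Task}}$ that no rule touches.

**Facts of Bounded Size.** Throughout, $A$ comes with a bound, in unary, on the size of the facts in all configurations reachable from $\mathcal S_0$ by system and update rules. We write $|A|$ for the length of this input, with all other numbers in binary.

The next proposition is a form of the finite abstraction of [10,11].

**Proposition 1.** *For every PPS $A$ there is a graph with the following properties.*

1. *Its vertex set $V$ has at most $N=2^{\mathrm{poly}(|A|)}$ elements, named by strings of polynomial length.*
2. *It has goal vertices, critical vertices, and three kinds of edges: instantaneous system edges, tick edges, and update edges. All of these are recognizable in polynomial space.*
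3. *Each reachable configuration $\mathcal S$ has a vertex $[\mathcal S]$, which is a goal (critical) vertex exactly when $\mathcal S$ is a goal (critical) configuration. For each kind of edge, the successors of $[\mathcal S]$ are the vertices of the successors of $\mathcal S$ of that kind.*

*Proof.* Let $\Delta$ exceed every number in $A$. Every reachable configuration has as many facts as $\mathcal S_0$, respects the size bound, and has no timestamp $\Delta$ or more ahead of the global time. Call two configurations with these three properties *equivalent* if, after renaming ground constants, their facts can be paired so that paired facts have the same atom and all differences of timestamps agree after truncation to $[-\Delta,\Delta]$.

Rules and patterns match equivalent configurations in the same ways. An application introduces only timestamps $t+D$, where $t$ is the global time and $D\ge0$. For an old timestamp $t'$ we have $t-t'>-\Delta$, so $t-t'$ is either known exactly or is at least $\Delta$. In both cases the truncation of $t+D-t'$ is determined. Hence corresponding applications have equivalent results.

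Let $V$ be the set of classes. Each class has a member of polynomial length: take the ground constants from a fixed list, shrink each gap larger than $\Delta$ between consecutive timestamps to $\Delta$, and shift the least timestamp to $0$. Name the class by its first such member. Names, edges and matches can be found by exhaustive search in polynomial space. ∎

## 3 Window Verification Problems

**Definition 2 ($(n,a,b)$-resilience, [2]).** Let $n,a,b\in\mathbb N$. A trace of system rules is *$(n,a,b)$-resilient* if

1. it is compliant, ends in a goal configuration, and has at most $a+b$ ticks; and
2. if $n\ge1$, then whenever an update rule rewrites a configuration of the trace, occurring after $d\le a$ ticks, to a configuration $\mathcal S'$, there is an $(n-1,a-d,b)$-resilient trace from $\mathcal S'$.

A scenario is *$(n,a,b)$-resilient* if such a trace starts from $\mathcal S_0$.

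As in [2], the initial window is positive. The value $a=0$ arises in the recursion.

**Definition 3 (Window Problems).** The *spectrum* of $A$ is
$$\mathrm{Sp}_{n,b}(A)=\{a\ge1\mid A\text{ is }(n,a,b)\text{-resilient}\}.$$
The *every-window problem* for $(n,b)$ asks whether $\mathrm{Sp}_{n,b}(A)=\mathbb Z^+$. The *some-window problem* asks whether $\mathrm{Sp}_{n,b}(A)\ne\emptyset$. The *uniform recovery time* $\mathrm{rec}_n(A)$ is the least $b$ with $\mathrm{Sp}_{n,b}(A)=\mathbb Z^+$, or $\infty$ if there is none.

For instance, the ferry scenario starts from $\{\mathsf{Time}@0,\underline{\mathsf{Task}}@0,\mathsf{Quay}@0\}$ and has the instantaneous rules
$$\begin{aligned}
\mathsf{Time}@T,\ \mathsf{Quay}@T_1\mid T_1=T&\ \longrightarrow\ \mathsf{Time}@T,\ \mathsf{Quay}@(T+24),\\
\mathsf{Time}@T,\ \mathsf{Quay}@T_1\mid T_1=T&\ \longrightarrow\ \mathsf{Time}@T,\ \mathsf{Landing}@(T+1),\\
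\mathsf{Time}@T,\ \mathsf{Landing}@T_1\mid T_1=T&\ \longrightarrow\ \mathsf{Time}@T,\ \mathsf{Stranded}@(T+1).
\end{aligned}$$
The last one is the update rule. The goal requires $\underline{\mathsf{Task}}$ and a $\mathsf{Landing}$ fact stamped with the global time. For $n\ge1$, a window $a$ is in the spectrum exactly when $(a,a+b]$ contains a number congruent to $1$ modulo $24$. The uniform recovery time is $24$.

## 4 Computational Complexity of the Window Problems

### 4.1 Upper Bounds

By Proposition 1, we may read Definition 2 in the finite graph. Let $v_0=[\mathcal S_0]$. For $j\ge-1$, let $G_j$ be the set of vertices from which a compliant path of system edges reaches a goal with at most $j$ ticks. Then $G_{-1}=\emptyset$, and deleting cycles shows that $G_j=G_N$ for $j\ge N$.

Fix $b$. For $i,r\ge0$, let $W_i^r$ be the set of vertices from which there is an $(i,r,b)$-resilient path. In particular, $W_0^r=G_{r+b}$. As boundary values, put $W_{-1}^r=V$ and $W_i^{-1}=G_{b-1}$.

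Call a vertex *$Y$-safe* if it is not critical and all its update successors lie in $Y$. Let $\mathrm{Step}(Y,X)$ be the set of vertices from which there is a path of zero or more instantaneous system edges such that

- every vertex on the path is $Y$-safe, and
- the last vertex is a goal or has its tick successor in $X$.

**Lemma 1.** *For all $i,r\ge0$, we have $W_i^r=\mathrm{Step}(W_{i-1}^r,W_i^{r-1})$.*

*Proof.* Cut a path at its first tick, if it has one. For the vertices before the cut, Definition 2 requires exactly that they be $W_{i-1}^r$-safe. If there is no tick, the last vertex must be a goal.

Otherwise, consider the remainder of the path. If $r\ge1$, the conditions on it say that it is $(i,r-1,b)$-resilient. If $r=0$, it is not exposed to updates, and it must be a compliant path to a goal with at most $b-1$ ticks. In either case, a suitable remainder exists exactly when its first vertex is in $W_i^{r-1}$. ∎

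Write $\mathbf W^r=(W_0^r,\dots,W_n^r)$. Applying Lemma 1 for $i=0,\dots,n$ in turn gives
$$\mathbf W^r=\Phi(\mathbf W^{r-1}),\qquad \mathbf W^{-1}=(G_{b-1},\dots,G_{b-1}).\tag{1}$$
The map $\Phi$ depends on neither $r$ nor $b$. It preserves componentwise inclusion, because $\mathrm{Step}$ is monotone in both arguments.

**Proposition 2.** *Let $A$ be a PPS and let $n,b\in\mathbb N$.*

1. *The spectrum is ultimately periodic. Its least element and the least positive integer outside it, when they exist, are at most $2^{(n+1)N}$.*
2. *If $n=0$ or $b=0$, the spectrum is upward closed.*
3. *If $b>N$, the spectrum is downward closed and independent of $b$.*

*In cases 2 and 3, membership of $a$ in the spectrum is constant for $a\ge(n+1)N$.*

*Proof.* There are at most $2^{(n+1)N}$ vectors, so (1) gives the first claim.

If $b=0$, then $\mathbf W^{-1}$ is the least vector. If $n=0$, then $\mathbf W^{-1}=G_{b-1}\subseteq G_b=\mathbf W^0$. In both cases the sequence increases, by monotonicity of $\Phi$.

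If $b>N$, then $\mathbf W^{-1}=(G_N,\dots,G_N)$. This vector is independent of $b$ and contains $\mathbf W^0$, so the sequence decreases.

Finally, a monotone sequence of vectors changes at most $(n+1)N$ times. By (1), it is constant as soon as two consecutive terms agree. ∎

**Proposition 3.** *For fixed $n$, one can decide $(n,a,b)$-resilience in polynomial space, with $a$ and $b$ given in binary.*

*Proof.* We use induction on $n$, for an arbitrary starting vertex. Guess a path one edge at a time, storing the current vertex and the number of ticks. If $n\ge1$, then at each vertex inside the window, enumerate the update successors and call the procedure for $n-1$ on each. This takes nondeterministic polynomial space, and Savitch's theorem applies. ∎

**Theorem 1.** *For PPSs with facts of bounded size:*

1. *both window problems are in EXPSPACE, even with $n$ and $b$ given in binary;*
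2. *for $n=1$, the every-window problem is in coNEXP;*
3. *for fixed $(n,b)$ with $n\le1$ or $b=0$, the some-window problem is in PSPACE.*

*Proof.* For the first claim, iterate (1) up to $r=2^{(n+1)N}$, recording whether $v_0\in W_n^r$ holds for all, or for some, $r\ge1$. The vector and the counter have exponentially many bits, and $\Phi$ is computed by $n+1$ graph searches. Proposition 2 gives correctness.

Now let $n=1$. For $r\ge N$ we have $W_0^r=G_N$, so the first argument of $\mathrm{Step}$ no longer changes. Put $U=\mathrm{Step}(G_N,\emptyset)$. Write $v\rightsquigarrow v'$ if an instantaneous path of $G_N$-safe vertices, followed by one tick, leads from $v$ to $v'$. Then
$$\mathrm{Step}(G_N,X)=U\cup\{v\mid v\rightsquigarrow v'\text{ for some }v'\in X\}.$$
By induction on $j\ge0$, we obtain the following.

> $(\ast)$ We have $v\in W_1^{N+j}$ if and only if some $\rightsquigarrow$-path from $v$ either has length exactly $j$ and ends in $W_1^N$, or has length less than $j$ and ends in $U$.

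To refute resilience for every window, guess $a\le2^{2N}$ in binary. If $a\le N$, iterate (1) directly. Otherwise use $(\ast)$, testing the first alternative by repeated squaring of the Boolean matrix of $\rightsquigarrow$ and the second by breadth-first search. This takes time polynomial in $N$, which proves the second claim.

For the third claim, we bound the least element of a nonempty spectrum. If $n=1$, then taking a shortest path to $W_1^N\cup U$ in $(\ast)$ bounds it by $2N$. If $n=0$ or $b=0$, then Proposition 2 bounds it by $(n+1)N$. Try all windows up to this bound, using Proposition 3. ∎

### 4.2 Controllers

All our reductions are polynomial-time many-one reductions. We describe them using automata that make one move per time unit, and translate these automata into MSR once.

**Definition 4 (Controller).** A *controller* has a finite set $Q$ of states, an initial state $\mathsf{init}$, a set of *final* states, and two maps $\delta_0,\delta_1:Q\to2^Q$. Given $a$ and $b$, define sets $\mathrm{Win}_n(t)\subseteq Q$ by downward recursion on $t$. They are empty for $t>a+b$. For $t\le a+b$, a state $q$ is in $\mathrm{Win}_n(t)$ if

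- (C1) $q$ is final, or $\delta_0(q)$ meets $\mathrm{Win}_n(t+1)$; and
- (C2) if $n\ge1$ and $t\le a$, then $\delta_1(q)$ meets $\mathrm{Win}_{n-1}(t+1)$.

A family of controllers indexed by strings $w$ is *uniform* if states are strings of length polynomial in $|w|$, and if in polynomial time one can compute $\mathsf{init}$, recognize final states, and decide whether $q'\in\delta_i(q)$.

The map $\delta_0$ gives the undisturbed moves, and $\delta_1$ gives the possible reactions to an update. Unfolding (C1), we see that $q\in\mathrm{Win}_n(t)$ exactly when some $\delta_0$-path, starting from $q$ at time $t$, reaches a final state by time $a+b$ and satisfies (C2) at each of its states.

A *fixed-rule class* is a set of PPSs that differ only in their initial configurations and that have

- one update rule and no critical configurations, and
- predicates of arity at most two, no function symbols, and no rules creating fresh constants.

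Such scenarios are $1$-simple and have facts of constant size.

**Lemma 2.** *For every uniform family of controllers, there is a polynomial-time map $w\mapsto A_w$ into a fixed-rule class such that, for all $n,a,b$, the scenario $A_w$ is $(n,a,b)$-resilient if and only if $\mathsf{init}\in\mathrm{Win}_n(0)$ in the controller indexed by $w$.*

*Proof.* Let the *code* of a state $q$ be the tape containing the symbol $\mathsf{yes}$ or $\mathsf{no}$, according to whether $q$ is final, followed by $w\#q$ and blanks. There are a nondeterministic one-tape Turing machine $M$, with control states including $\mathsf{start}_0$, $\mathsf{start}_1$ and $\mathsf{rest}$, and a polynomial $s=s(|w|)$ with the following behavior. When $M$ is started in $\mathsf{start}_i$ on the first cell of the code of $q$:

- every run has at most $s$ steps and stays within the first $s$ cells;
- a run that enters $\mathsf{rest}$ stops there, with its head on the first cell;
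- the tapes left by such runs are exactly the codes of the states in $\delta_i(q)$.

The machine guesses a successor, verifies it, and rewrites the tape. We may assume that its head moves at every step.

**The configuration.** Use ground constants $c_1,\dots,c_s$ for the cells. The initial configuration consists of the following facts, all with timestamp $0$:

- $\mathsf{Time}$, $\underline{\mathsf{Task}}$, $\mathsf{Head}_{\mathsf{rest}}(c_1)$, and $s$ copies of $\mathsf{Fuel}$;
- $\mathsf{Next}(c_j,c_{j+1})$ for $1\le j<s$;
- one fact $\mathsf{Sym}_\lambda(c_j)$ for each cell, spelling the code of $\mathsf{init}$.

It is computable in polynomial time. The only goal pattern is $\{\underline{\mathsf{Task}}@T_1,\mathsf{Head}_{\mathsf{rest}}(x)@T_2,\mathsf{Sym}_{\mathsf{yes}}(x)@T_3\}$, with no constraints.

**The rules.** Suppose that $M$, in state $\omega$ and reading $\lambda$, may write $\lambda'$, enter $\omega'$ and move right. Then we include the system rule
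$$\begin{aligned}
&\mathsf{Time}@T,\ \mathsf{Next}(x,y)@T_1,\ \mathsf{Head}_\omega(x)@T_2,\ \mathsf{Sym}_\lambda(x)@T_3,\ \mathsf{Fuel}@T_4\mid T_2=T\\
&\quad\longrightarrow\ \mathsf{Time}@T,\ \mathsf{Next}(x,y)@T_1,\ \mathsf{Head}_{\omega'}(y)@T,\ \mathsf{Sym}_{\lambda'}(x)@T,\ \mathsf{Fuel}@(T+1).
\end{aligned}$$
Left moves use $\mathsf{Next}(y,x)$. For $i\in\{0,1\}$, let $go_i$ be the rule
$$\mathsf{Time}@T,\ \mathsf{Head}_{\mathsf{rest}}(x)@T_1\mid T_1=T\ \longrightarrow\ \mathsf{Time}@T,\ \mathsf{Head}_{\mathsf{start}_i}(x)@(T+1).$$
We make $go_0$ a system rule and $go_1$ the only update rule. All these rules are progressing and independent of $w$.

**Correctness.** Fix $a$ and $b$. Call a trace of system rules *$n$-good* if it ends in a goal by global time $a+b$ and, when $n\ge1$, each update applied to it at a global time at most $a$ leads to a configuration with an $(n-1)$-good trace. From the initial configuration, this is Definition 2. A prefix of an $n$-good trace that ends in a goal is $n$-good, so we consider only traces that stop at their first goal.

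Say that a reachable configuration *represents* $(q,t)$ if its global time is $t$, it contains $\mathsf{Head}_{\mathsf{rest}}(c_1)@t$, and its tape is the code of $q$. Both $go_0$ and $go_1$ apply to such a configuration. After $go_i$, only $\mathsf{Tick}$ applies. After that tick, all $s$ fuel facts are available, and the instantaneous system rules follow the runs of $M$. A run that enters $\mathsf{rest}$ yields a configuration representing $(q',t+1)$ with $q'\in\delta_i(q)$. Every such $q'$ can be obtained, and no update applies to the intermediate configurations.

A tick at any other point leaves the $\mathsf{Head}$ fact in the past. This disables all instantaneous rules forever, and it does not change whether the configuration is a goal. Such ticks therefore do not occur in the traces under consideration.

It follows, by downward induction on $t$, that a configuration representing $(q,t)$ has an $n$-good trace exactly when $q\in\mathrm{Win}_n(t)$. Condition (C1) says that the trace can stop or continue, and (C2) says that an update to its first configuration can be answered. The initial configuration represents $(\mathsf{init},0)$. ∎

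**Proposition 4.** *For every $(n,b)$, the some-window problem is PSPACE-hard on a fixed-rule class.*

*Proof.* Take as states the configurations of a deterministic polynomial-space machine on input $w$, where a halted configuration is its own successor. Let both $\delta_0$ and $\delta_1$ give the successor, and let the accepting configurations be final. If the machine rejects, no final state is reachable. If it accepts after $t$ steps, then $\mathsf{init}\in\mathrm{Win}_n(0)$ for every $a\ge t+n$, since an update before time $t$ costs nothing and each later one costs one time unit. Apply Lemma 2. ∎

**Testing the Deadline.** Assume in the remaining constructions that $b\ge1$. Our controllers use the following states.

- $\mathsf{safe}$ is final, and both maps send it to $\{\mathsf{safe}\}$. By downward induction, it belongs to $\mathrm{Win}_n(t)$ for all $n$ and all $t\le a+1$. Call a non-final state $q$ *shielded* if $\delta_1(q)=\{\mathsf{safe}\}$. A shielded state always satisfies (C2).
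- $\mathsf{exit}$ is final and has no successors. For $n\ge1$, it belongs to $\mathrm{Win}_n(t)$ exactly when $a<t\le a+b$.
- $\mathsf{count}(c)$, for $c\ge1$, is shielded and has the single $\delta_0$-successor $\mathsf{count}(c-1)$. Here $\mathsf{count}(0)$ means $\mathsf{exit}$.
- $\mathsf{wait}(\mu,z)$, for $0\le z<\mu$, is shielded. Its set of $\delta_0$-successors is $\mathrm{Test}(\mu,z-1)$.

For an integer $z$, the set $\mathrm{Test}(\mu,z)$ consists of $\mathsf{wait}(\mu,z\bmod\mu)$, together with $\mathsf{exit}$ if $\mu$ divides $z$. These states play the role of the ferry. Each controller will need only parameters with polynomially many bits.

**Lemma 3.** *Let $n,b\ge1$. The set $\mathrm{Test}(\mu,z)$ meets $\mathrm{Win}_n(t)$ if and only if some $D\ge t$ in $(a,a+b]$ satisfies $D\equiv t+z\pmod\mu$.*

*Proof.* A $\delta_0$-path from this set to a final state consists of shielded states followed by $\mathsf{exit}$. Starting at time $t$, it can reach $\mathsf{exit}$ at exactly the times $D\ge t$ with $D\equiv t+z\pmod\mu$. It is winning exactly when $a<D\le a+b$. ∎

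To treat all recovery times up to a bound $B$ together, we measure time in long rounds.

**Definition 5.** A scenario $A$ *realizes* a set $H\subseteq\mathbb N$ for $(n,B)$ if there is an $L\ge B+2$ such that, for all $a\ge1$ and $1\le b\le B$,
$$A\text{ is }(n,a,b)\text{-resilient}\iff\lfloor D/L\rfloor\in H\text{ for some integer }D\in(a,a+b].$$

For the window $a=hL+1$, every such $D$ has $\lfloor D/L\rfloor=h$. Hence, for $1\le b\le B$,
$$\mathrm{Sp}_{n,b}(A)=\mathbb Z^+\iff H=\mathbb N,\qquad\quad \mathrm{Sp}_{n,b}(A)\ne\emptyset\iff H\ne\emptyset.\tag{2}$$

### 4.3 One Disruption

We use two classical results. Under logarithmic-space reductions, 3-SAT is NP-complete, and truth of prenex quantified Boolean formulas (QBFs) with a CNF matrix is PSPACE-complete [14,15].

Applying these reductions to exponentially padded inputs gives the following. For a language $\Lambda$ in NEXP (resp. EXPSPACE), each input $x$ determines a 3-CNF formula (resp. a QBF with a CNF matrix) of length $2^{\mathrm{poly}(|x|)}$ that is satisfiable (resp. true) exactly when $x\in\Lambda$. Any specified symbol of this formula is computable in space polynomial in $|x|$.

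Let $5=p_1<p_2<\cdots$ be the primes greater than $3$, and put $P_k=p_1\cdots p_k$, with $P_0=1$. The prime $p_k$ has $O(\log(k+1))$ bits, and trial division finds it in space polynomial in $\log(k+1)$.

**Lemma 4.** *Suppose that a deterministic polynomial-space machine, given $x$ and a string $\xi$ of a fixed length polynomial in $|x|$, halts and outputs either a residue class $z\bmod\mu$ or nothing. Let $H_x\subseteq\mathbb N$ consist of $0$ and the members of all the classes output for $x$. From $x$ and $B\ge1$ in binary, one can compute in polynomial time a scenario, in a fixed-rule class, that realizes $H_x$ for $(n,B)$ for every $n\ge1$.*

*Proof.* Let $R=2^{\mathrm{poly}(|x|)}$ bound the running time of the machine, and put $L=B+R+2$. The state $\mathsf{init}$ is shielded and has two kinds of $\delta_0$-successors.

The first kind are the states $\mathsf{count}(c)$ with $0\le c\le L-2$. They allow an exit at any time $D$ with $1\le D<L$.

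The second kind start the machine on $(x,\xi)$, for any $\xi$. The controller simulates one step per time unit in shielded states, which also count the time up to $L-1$. By then the machine has halted. If it has output nothing, there is no $\delta_0$-successor. If it has output $z\bmod\mu$, the set of $\delta_0$-successors is
$$\bigcup_{0\le e<L}\mathrm{Test}\big(L\mu,\ L(z-1)+e\big).$$
By Lemma 3, this set meets $\mathrm{Win}_n(L)$ exactly when some $D\ge L$ in $(a,a+b]$ satisfies $\lfloor D/L\rfloor\equiv z\pmod\mu$.

The two kinds of successors together give the condition of Definition 5. The controllers form a uniform family indexed by $(x,B)$, so Lemma 2 applies. ∎

The next reduction scales up the one that Stockmeyer and Meyer used for unary regular expressions [15].

**Theorem 2.** *For $n=1$ and every $b\ge1$, the every-window problem is coNEXP-hard on a fixed-rule class.*

*Proof.* Let $\Lambda$ be NEXP-complete, and let $\varphi_x$ be the 3-CNF formula for $x$, with variables $y_1,y_2,\dots$. Let a positive integer $h$ encode the assignment in which $y_i$ is true exactly when $p_i$ divides $h$. Every assignment to the variables of $\varphi_x$ is encoded by some $h$.

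Whether $h$ falsifies a given clause depends only on $h$ modulo $\mu$, where $\mu$ is the product of the at most three primes belonging to that clause. Let $\xi$ name a clause and a residue $z<\mu$, and output $z\bmod\mu$ if this residue falsifies the clause. This takes polynomial space.

Then $H_x=\mathbb N$ exactly when every assignment falsifies some clause, that is, when $x\notin\Lambda$. Apply Lemma 4 and (2), with any $B\ge b$. ∎

### 4.4 Two Disruptions

A second disruption allows a congruence to be tested at every point of the undisturbed trace. The system can then use the remaining time as a read-only number with exponentially many digits. Göller and Lohrey [8] use a counter in this way in one-counter processes, and we follow their general plan.

**Definition 6 (Clock Program).** A *clock program* is a deterministic oracle machine. A *call* takes an input $x$ and a *memory* string, and returns a new memory string. During a call, the machine may write a number $p\ge1$ in binary and receive an answer $\rho\in\{0,\dots,p-1\}$. Whatever answers it receives, a call takes at most $2^{\mathrm{poly}(|x|)}$ steps and uses $\mathrm{poly}(|x|)$ space, including its memory and queries.

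A call *at clock value $j$* receives the answers $\rho=j\bmod p$. For $J\ge1$, start with empty memory and make calls at the clock values $J-1,J-2,\dots,0$ in turn, passing the memory along. Let $Z(x)$ be the set of all $J$ for which the last memory string begins with $1$.

If the resource bounds hold for correct answers, a step counter and a space cutoff enforce them for all answers.

**Lemma 5.** *Fix a clock program, and let $E$ be either $\emptyset$ or $\{0,1\}$. From $x$ and $B\ge1$ in binary, one can compute in polynomial time a scenario, in a fixed-rule class, that realizes $E\cup\{J+1\mid J\in Z(x)\}$ for $(n,B)$ for every $n\ge2$.*

*Proof.* Let $R$ bound the duration of a call, and put $L=B+R+2$.

**The controller.** We use non-final states $\mathsf{run}(e,u,C)$, where $0\le e,u<L$ and $C$ is a configuration of the clock program. The component $u$ is the time modulo $L$. The component $e$ is a commitment to the time of exit modulo $L$. The $\delta_0$-moves are as follows.

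1. From $\mathsf{init}$, go to $\mathsf{run}(e,1,C)$ for any $e$, where $C$ starts a call with empty memory. If $E=\{0,1\}$, one may instead go to $\mathsf{count}(c)$ for any $0\le c\le2L-2$.
2. From $\mathsf{run}(e,u,C)$ with $u\ge1$, go to $\mathsf{run}(e,(u+1)\bmod L,C')$, where $C'$ follows $C$ in one step. If $C$ has halted, then $C'=C$. If $C$ asks a query $p$, then *any* answer $\rho<p$ may be chosen.
3. From $\mathsf{run}(e,0,C)$, go to $\mathsf{run}(e,1,C')$, where $C'$ starts a new call with the memory returned in $C$. If that memory begins with $1$, one may instead go to $\mathsf{count}(L+e-1)$.

A configuration that has just received an answer displays both $p$ and $\rho$. For such a configuration $C$, put
$$\delta_1(\mathsf{run}(e,u,C))=\mathrm{Test}\big(Lp,\ (\rho+2)L+e-u-1\big).$$
All other $\mathsf{run}$ states, and $\mathsf{init}$, are shielded. This is a uniform family indexed by $(x,B)$.

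**Correctness.** Let $n\ge2$ and $1\le b\le B$. The optional moves in item 1 allow an exit at any time $1\le D<2L$, and so they account for $E$.

Every other $\delta_0$-path from $\mathsf{init}$ to a final state chooses $e$ and makes some number $J\ge1$ of calls, with answers of its own choosing. It obtains a memory beginning with $1$, and it reaches $\mathsf{exit}$ at time
$$D=(J+1)L+e.$$
The path can be winning only if $a<D\le a+b$, so assume this. It is then winning exactly when each state that has just received an answer satisfies (C2).

Consider such a state in call number $i$, where $0\le i<J$. It occurs at a time $t=iL+u$ with
$$t<JL\le D-L\le a,$$
so it lies inside the window. Since $n-1\ge1$, Lemma 3 applies at time $t+1$. It shows that (C2) holds exactly when some $D'\ge t+1$ in $(a,a+b]$ satisfies
$$D'\equiv(i+\rho+2)L+e\pmod{Lp}.$$
Such a $D'$ is congruent to $D$ modulo $L$. The interval $(a,a+b]$ has fewer than $L$ integers, so the only candidate is $D'=D$. Thus (C2) holds exactly when $\rho\equiv J-1-i\pmod p$, which says that $\rho$ is the correct answer at clock value $J-1-i$.

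Consequently, a winning path with parameters $e$ and $J$ exists exactly when $D\in(a,a+b]$ and $J\in Z(x)$. Since $\lfloor D/L\rfloor=J+1$ and $e$ is arbitrary, Lemma 2 completes the proof. ∎

It remains to make a clock program simulate exponential space. First we recover the digits of the clock from its residues. Small-space conversion from residues is known [5,6], and the argument below uses the familiar device of approximating a sum of fractions. Put
$$d_k(j)=\lfloor j/P_{k-1}\rfloor\bmod p_k.$$

**Lemma 6.** *Given $k$ in binary and an oracle for the residues of $j$, one can compute $d_k(j)$ in space polynomial in $\log(k+1)$.*

*Proof.* Write $d_k=d_k(j)$ and $\theta_k=(j\bmod P_k)/P_k$. Then
$$p_k\theta_k=d_k+\theta_{k-1}.\tag{3}$$
For $i\le k$, let $c_{ik}$ be the inverse of $P_k/p_i$ modulo $p_i$. We have $\sum_{i\le k}c_{ik}P_k/p_i\equiv1\pmod{P_k}$. Multiplying by $j/P_k$ shows that $\theta_k$ differs by an integer from
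$$\sigma_k=\sum_{i\le k}\frac{c_{ik}\,j\bmod p_i}{p_i}.$$
Each numerator is computable within the space bound: multiply the other primes modulo $p_i$ one at a time, invert the product, and query $j\bmod p_i$. Summing the terms, each with error less than $1/(4kp_k)$, gives a number $\tilde\sigma_k$ with $|\tilde\sigma_k-\sigma_k|<1/(4p_k)$.

The digit $d_1$ is given by one query. Let $k\ge2$. By (3), the number $p_k\sigma_k-\theta_{k-1}$ is an integer congruent to $d_k$ modulo $p_k$. Also by (3), we have $0\le\theta_{k-1}-d_{k-1}/p_{k-1}<1/5$. Therefore
$$p_k\tilde\sigma_k-d_{k-1}/p_{k-1}$$
is within $1/4+1/5<1/2$ of that integer. Rounding and reducing modulo $p_k$ gives $d_k$. We compute the digits in increasing order, keeping only the previous one. ∎

The next lemma uses Barrington's commutator construction [3], in the manner of Cai and Furst [4]. It evaluates an exponentially long QBF while keeping only a constant amount of information between calls.

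**Lemma 7.** *For every $\Lambda\in\mathrm{EXPSPACE}$ there is a clock program such that $Z(x)\ne\emptyset$ if and only if $x\in\Lambda$.*

*Proof.* After inserting dummy variables, the QBF for $x$ has the form
$$\psi=\exists y_\ell\,\forall y_{\ell-1}\cdots\exists y_2\,\forall y_1\ \varphi,$$
where $\ell\le2^{\mathrm{poly}(|x|)}$ is even. Put $f_0=\varphi$ and
$$f_k(y_{k+1},\dots,y_\ell)=1-f_{k-1}(0,y_{k+1},\dots,y_\ell)\cdot f_{k-1}(1,y_{k+1},\dots,y_\ell).$$
By De Morgan's law, two consecutive steps express one pair $\exists\forall$. Hence $f_\ell\in\{0,1\}$ is the truth value of $\psi$.

**A product of permutations.** In $S_5$, the commutator of $(1\,2\,3\,4\,5)$ and $(1\,3\,5\,4\,2)$ is a 5-cycle, and all 5-cycles are conjugate. So for each 5-cycle $\gamma$ we can fix 5-cycles $\alpha,\beta$ with $\alpha\beta\alpha^{-1}\beta^{-1}=\gamma^{-1}$.

Consider the ordered tree of height $\ell$ in which a node of height $k\ge1$ has children $0,\dots,p_k-1$. Its leaves are numbered $0,\dots,P_\ell-1$, and the path to leaf $j$ is $d_\ell(j),\dots,d_1(j)$.

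Some nodes are *active*. An active node carries a label $(\gamma,\pi)$, where $\gamma$ is a 5-cycle and $\pi\in S_5$. The root is active with label $(\gamma_0,1)$, for a fixed 5-cycle $\gamma_0$. An active node of height $k\ge1$ with label $(\gamma,\pi)$ has the following four active children, and no other nodes are active.

| Child | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Label | $(\alpha,1)$ | $(\beta,1)$ | $(\alpha^{-1},1)$ | $(\beta^{-1},\gamma\pi)$ |
| Value given to $y_k$ | 0 | 1 | 0 | 1 |

An active leaf with label $(\gamma,\pi)$ has the value $\gamma^{f_0}\pi$, where $f_0$ is evaluated at the assignment on its path. Every other leaf has the value $1$.

We claim that the left-to-right product of the leaves below an active node of height $k$ with label $(\gamma,\pi)$ is $\gamma^{f_k}\pi$. This holds for $k=0$. For $k\ge1$, let $s_0,s_1\in\{0,1\}$ be the values of $f_{k-1}$ at $y_k=0,1$. By induction, the product is
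$$\alpha^{s_0}\beta^{s_1}\alpha^{-s_0}\beta^{-s_1}\gamma\pi=\gamma^{1-s_0s_1}\pi=\gamma^{f_k}\pi.$$

Let $g(j)$ be the value of leaf $j\bmod P_\ell$. Applying the claim to the root, we obtain, for every $c\ge1$,
$$g(0)\,g(1)\cdots g(cP_\ell-1)=\gamma_0^{\,cf_\ell}.\tag{4}$$

**The program.** A call at clock value $j$ can compute $g(j)$ in polynomial space. It scans the digits from $d_\ell(j)$ down to $d_1(j)$, keeping only the current label. If the leaf is active, it evaluates $\varphi$ clause by clause, with $y_k=d_k(j)\bmod2$. Each digit is recomputed by Lemma 6 when it is needed.

The memory holds a permutation, initially the identity, which each call multiplies on the left by $g(j)$. The first call, recognized by its empty memory, also records whether $j\equiv-1\pmod{p_k}$ for all $k\le\ell$. This test says that $P_\ell$ divides $J$. Each call sets the first bit of the memory to $1$ exactly when the test succeeded and the stored permutation is not the identity.

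By (4), if $\psi$ is false then $Z(x)=\emptyset$, and if $\psi$ is true then $P_\ell\in Z(x)$. ∎

**Theorem 3.** *For every $n\ge2$ and $b\ge1$, each of the two window problems is EXPSPACE-hard on a fixed-rule class.*

*Proof.* Let $\Lambda$ be EXPSPACE-complete, and take any $B\ge b$.

For the some-window problem, apply Lemma 7 to $\Lambda$, and then Lemma 5 with $E=\emptyset$. The realized set is nonempty exactly when $x\in\Lambda$.

For the every-window problem, apply Lemma 7 to the complement of $\Lambda$, and reverse the acceptance condition of the program. The new program has $Z(x)=\mathbb Z^+$ exactly when $x\in\Lambda$. Apply Lemma 5 with $E=\{0,1\}$. The realized set is $\mathbb N$ exactly when $x\in\Lambda$.

In both cases, (2) completes the reduction. ∎

We can now state the classification.

**Corollary 1.** *Fix $n,b\in\mathbb N$, and consider PPSs with facts of bounded size.*

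1. *If $n\ge2$ and $b\ge1$, both window problems are EXPSPACE-complete.*
2. *If $n=1$ and $b\ge1$, the every-window problem is coNEXP-complete.*
3. *If $n\le1$ or $b=0$, the some-window problem is PSPACE-complete.*
4. *If $n=0$ or $b=0$, the every-window problem for $\eta$-simple PPSs, with $\eta$ fixed, is $\Sigma^{\mathsf P}_{2n+1}$-complete.*

*The lower bounds in 1–3 hold on fixed-rule classes, and in particular for $1$-simple PPSs.*

*Proof.* Claims 1–3 follow from Theorems 1–3 and Proposition 4. In claim 4, the spectrum is upward closed by Proposition 2, so the problem is that of $(n,1,b)$-resilience. For $\eta$-simple PPSs with facts of bounded size, that problem is $\Sigma^{\mathsf P}_{2n+1}$-complete [2, Corollary 1]. ∎

## 5 Consequences for Bounded Verification

A tool that checks $(n,a,b)$-resilience can be run for $a=1,2,3,\dots$ in search of a failure. By Proposition 2, it may stop at a doubly exponential window. In general it cannot stop much earlier.

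**Corollary 2.** *Fix $n,b\ge1$, and consider PPSs with facts of bounded size.*

1. *There is a polynomial $f$ such that every $A$ that is $(n,a,b)$-resilient for all $1\le a\le2^{2^{f(|A|)}}$ is so for every window.*
2. *There are scenarios of size polynomial in $k$ that are $(n,a,b)$-resilient for all $1\le a\le2^{2^k}$, but not for every window.*
3. *If $n\ge2$, there are scenarios of size polynomial in $k$ whose spectrum is nonempty and has least element greater than $2^{2^k}$. If $n=1$, the least element of a nonempty spectrum is at most $2^{\mathrm{poly}(|A|)}$.*

*Proof.* The first claim follows from Proposition 2. For the others, take $x=1^k$ and $B=b$, and put $P=P_{2^k}\ge5^{2^k}$.

For the second claim, apply Lemma 4 to the nonzero residue classes modulo $p_i$, for $i\le2^k$. The realized set omits exactly the positive multiples of $P$. The scenario is resilient whenever $a+1<PL$, and it is not resilient for $a=PL+1$.

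For the third claim, apply Lemma 5 with $E=\emptyset$ to the clock program that only tests whether $P$ divides $J$. The spectrum is nonempty, and each of its elements is at least $(P+1)L-b>P$. For $n=1$, the bound $2N$ was obtained in the proof of Theorem 1. ∎

The hardness also persists when the recovery time is needed only approximately.

**Corollary 3.** *Fix $n\ge1$, and consider PPSs with facts of bounded size.*

1. *Whether $\mathrm{rec}_n(A)$ is finite is decidable in PSPACE. If it is finite, it is at most $2^{\mathrm{poly}(|A|)}$.*
2. *There is an $\varepsilon>0$ such that distinguishing $\mathrm{rec}_n(A)\le1$ from $\mathrm{rec}_n(A)>2^{|A|^\varepsilon}$ is coNEXP-hard if $n=1$, and EXPSPACE-hard if $n\ge2$.*

*Proof.* Resilience is monotone in $b$. By Proposition 2, the following are therefore equivalent: $\mathrm{rec}_n(A)$ is finite; $\mathrm{rec}_n(A)\le N+1$; and $A$ is $(n,(n+1)N,N+1)$-resilient. Proposition 3 decides the last condition in polynomial space.

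For the second claim, run the every-window reductions of Theorems 2 and 3 with $B=2^{|x|}$. The scenario still has size polynomial in $|x|$, and (2) holds simultaneously for all $1\le b\le B$. Thus $\mathrm{rec}_n(A)\le1$ on positive instances, and $\mathrm{rec}_n(A)>2^{|x|}$ on negative ones. ∎

## 6 Conclusions and Related Work

For PPSs with facts of bounded size, resilience for every window is decidable. With any fixed positive recovery time, it is coNEXP-complete for one disruption and EXPSPACE-complete for two or more. In the latter case, the space hierarchy theorem makes the problem unconditionally harder than the single-window problem of [2], and than resilience without time bounds, which is PSPACE-complete [1]. Other work on resilience computes strategies that tolerate as many disturbances as possible [12], or asks for a bound on the number of steps needed to recover from a bad state [13]. Those notions have no window whose end determines the deadline.

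The closest technical precedents concern one-counter systems. Göller and Lohrey [8] combined Chinese remainder representation with serialized computation to prove PSPACE-hardness of model checking a fixed CTL formula. Göller, Haase, Ouaknine and Worrell [7] obtained EXPSPACE-hardness for succinct one-counter automata by a similar method. Lemmas 6 and 7 are a self-contained version of that method. In resilience, no rule can read the remaining time or test it for zero, and the deadline is only an upper bound. Lemmas 3 and 5 show that two disruptions nevertheless provide the tests that the method needs, while Theorem 1 shows how much less one disruption provides.

Jančar, Osička and Sawa [9] proved that it is EXPSPACE-complete to decide whether a countdown game is won from some initial counter value. Their problem resembles the some-window problem, and their upper bound uses the same kind of iteration as (1). Their lower bound lets the opponent move throughout the play, whereas our adversary has two moves in total.

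As in Definition 2, the plan may depend on the window, and our lower bounds use this: the system waits until it knows that the window has closed. It would be useful to find natural conditions on scenarios that make the spectrum monotone and so give a smaller bound on the windows to be checked. Our reductions also let the number of facts grow with the input. We leave open the complexity of the window problems when that number is fixed.
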